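# A short proof of consistency for broken power-law estimates of flux distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluxes of a population of astrophysical sources are often modeled by a broken power law and observed only through Poisson photon counts. Wong, Baines, Aue, Lee and Kashyap (2014) showed that the maximum likelihood estimator of the slopes and breakpoints is strongly consistent when the number of pieces is known. Their proof compactifies the parameter space and appeals to the theory of Kiefer and Wolfowitz. This paper gives a one-page proof that uses neither. One inequality shows that the fitted count probabilities converge, the method of moments passes to the flux distribution, and a pigeonhole argument locates the breakpoints. The proof also shows that the estimator exists in large samples. A separate argument extends the result to unequal effective areas and backgrounds.

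## 1. Introduction

The $\log N$–$\log S$ relationship describes how the number of sources in a population falls as the flux threshold rises. Many surveys are summarized by a piecewise linear curve, whose slopes and breakpoints are then compared with physical models. Wong et al. (2014) developed likelihood methods for fitting such a curve to photon counts, and their main theorem states that the resulting estimator is strongly consistent.

The difficulty lies in the parameter space. Breakpoints may merge or drift away, slopes may tend to zero or infinity, and the likelihood need not vanish in these limits. The argument of Wald (1949) therefore does not apply directly. Wong et al. (2014) compactify the space and then use Kiefer and Wolfowitz (1956). Their proof is in an online supplement, which was not available to us, and our comparison relies on the account in their Section 7.

General consistency proofs for mixture models have since been streamlined by Chen (2017). In that form the Kiefer–Wolfowitz method still requires a continuous extension of the model to a compact space, identifiability on that space, integrable local suprema of the likelihood ratio and a finite covering. The method of Pfanzagl (1988) avoids the integrability condition. However, it relies on mixing a fitted distribution with the true one, and the broken power laws are not closed under mixing.

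An older approach is available for discrete data. Rao (1958) showed that maximum likelihood estimates of countably many cell probabilities are consistent when the entropy is finite. Parameter estimates then converge if the parameter is a continuous function of the distribution. For Poisson mixtures it is also classical that the count probabilities are, up to normalization, the moments of an exponentially tilted mixing distribution; see, for example, Devroye and Dytso (2021, Lemma 2).

In this paper we combine these two ideas with an elementary observation about piecewise linear functions. The first step of our proof is Rao's result, which we prove in full, and the second rests on the moment identity. Neither idea is new. Our contribution is to show that they reduce the theorem to counting breakpoints, so that the boundary of the parameter space never has to be examined. The only outside tools are standard results from a first graduate course in probability.

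Section 2 sets out the model, Section 3 states the results and Section 4 offers concluding remarks. Complete proofs are given in the Appendix.

## 2. Background and problem specification

Fix the number of pieces $B\ge1$. Write $\theta=(\beta_1,\dots,\beta_B,\tau_1,\dots,\tau_B)$ for the slopes and breakpoints. The parameter space is the open set
$$
\Theta=\{\theta\in(0,\infty)^{2B}:\ \beta_j\ne\beta_{j+1},\ \tau_j<\tau_{j+1},\ j=1,\dots,B-1\}.
$$
The $B$-piece Pareto distribution function $F(\cdot\,;\theta)$ on $(0,\infty)$ is given by $1-F(e^t;\theta)=e^{-h(t;\theta)}$, where
$$
h(t;\theta)=\beta_1(t-\log\tau_1)_+ +\sum_{j=2}^B(\beta_j-\beta_{j-1})(t-\log\tau_j)_+ . \tag{1}
$$
Thus $h(\cdot\,;\theta)$ is continuous and piecewise linear. It has slope $\beta_j$ between $\log\tau_j$ and $\log\tau_{j+1}$, where $\tau_{B+1}=\infty$. Its slope changes at each of the $B$ knots $\log\tau_j$ and nowhere else.

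The unobserved fluxes $S_1,S_2,\dots$ are i.i.d. from $F(\cdot\,;\theta_0)$, with $\theta_0\in\Theta$. Given the fluxes, the counts $Y_i$ are independent and Poisson with means $A_iS_i+b_i$. The effective areas $A_i>0$ and backgrounds $b_i\ge0$ are known. Put $x_i=(A_i,b_i)$. For $x=(A,b)$ and $y=0,1,\dots$, the count probabilities and the log-likelihood are
$$
f(y;x,\theta)=\int \frac{e^{-(As+b)}(As+b)^y}{y!}\,dF(s;\theta),\qquad
\ell_n(\theta)=\sum_{i=1}^n\log f(Y_i;x_i,\theta).
$$
We write $f(y;\theta)$ when $x$ is fixed. The integrand is positive, bounded and continuous, and by (1) the distribution $F(\cdot\,;\theta)$ is weakly continuous in $\theta$. Hence $\ell_n$ is finite and continuous on $\Theta$.

## 3. Theoretical properties

We begin with identical effective areas and backgrounds, and then relax this assumption. The only property of a maximum likelihood estimator that we use is that it fits about as well as the true parameter:
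$$
\liminf_{n\to\infty}\ n^{-1}\{\ell_n(\theta_n)-\ell_n(\theta_0)\}\ge0. \tag{2}
$$

**Theorem 1.** *Let $B$ be known, and let $A_i=A>0$ and $b_i=b\ge0$ for all $i$. With probability one,*

*(i) every sequence $\theta_n\in\Theta$ that satisfies (2) converges to $\theta_0$;*

*(ii) $\ell_n$ attains its maximum over $\Theta$ for all sufficiently large $n$.*

*In particular, any maximum likelihood estimator $\hat\theta_n$ converges to $\theta_0$ with probability one.*

The last assertion, with $b=0$, is Theorem 1 of Wong et al. (2014). The proof in Appendix A.1 follows the chain
$$
(2)\ \Longrightarrow\ f(\cdot\,;\theta_n)\to f(\cdot\,;\theta_0)\ \Longrightarrow\ h(\cdot\,;\theta_n)\to h(\cdot\,;\theta_0)\ \Longrightarrow\ \theta_n\to\theta_0 ,
$$
where functions converge pointwise. The first implication replaces the compactification, the local suprema and the covering by a single inequality. The other two are deterministic, and they take the place of an identifiability proof.

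For unequal effective areas, Wong et al. (2014) outline an extension under further conditions such as $\sum_i\operatorname{Var}(Y_i)/i^2<\infty$. That particular condition fails whenever $\beta_B\le2$, since the variances are then infinite. This is a case of practical interest: their estimate of the last slope for the *Chandra* Deep Field North data is $0.854$. No restriction on the slopes is in fact needed.

**Theorem 2.** *The conclusions of Theorem 1 remain true if the pairs $(A_i,b_i)$ vary with $i$, provided that $\inf_iA_i>0$ and $\sup_i(A_i+b_i)<\infty$.*

Theorem 2 is proved in Appendix A.2 and plays no part in the proof of Theorem 1.

## 4. Concluding remarks

Two features of the model drive its consistency. The counts are discrete with finite entropy, so a high likelihood forces the fitted probabilities toward the observed frequencies. The fitted and true curves have equally many knots, so once every true knot has attracted a fitted one, none is left to merge or escape. The second feature uses the knowledge of $B$, and we make no claim about the selection of $B$ by AIC or BIC.

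## Appendix: Technical details

We use the method of moments in the following form [Billingsley (1995), Theorems 30.1 and 30.2].

**(M)** *Let $\mu,\mu_1,\mu_2,\dots$ be probability measures on $\mathbb R$ with finite moments of all orders, and let $m_k$ be the $k$th moment of $\mu$. Suppose that $\sum_k m_kz^k/k!$ has a positive radius of convergence and that, for each $k$, the $k$th moment of $\mu_n$ tends to $m_k$. Then $\mu_n\to\mu$ weakly.*

### A.1. Proof of Theorem 1

**Step 1: The count probabilities converge.** For a probability mass function $r$ on $\{0,1,\dots\}$, let $H(r)=\sum_yr(y)\log\{1/r(y)\}$ be its entropy. Put $p=f(\cdot\,;\theta_0)$ and $w(y)=1/\{(y+1)(y+2)\}$, so that $\sum_yw(y)=1$. The bound $\log(w/p)\le w/p$ and Jensen's inequality, applied conditionally on $S_1$, give
$$
H(p)\le1+2\,\mathbb E\log(Y_1+2)\le1+2\,\mathbb E\log(AS_1+b+2)<\infty .
$$
The last expectation is finite because $\log S_1$ has an exponential upper tail.

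Let $r_n(y)$ be the proportion of $Y_1,\dots,Y_n$ equal to $y$. By the strong law of large numbers, with probability one,
$$
r_n(y)\to p(y)\ \text{ for every }y,\qquad -n^{-1}\ell_n(\theta_0)\to H(p).
$$
Fix such an outcome for the rest of the proof. Let $\theta_n$ satisfy (2), and put $q_n=f(\cdot\,;\theta_n)$. Since $2(1-\sqrt u)\le-\log u$,
$$
\sum_y\big(\sqrt{r_n}-\sqrt{q_n}\big)^2
=2\sum_{y:\,r_n>0}r_n\Big(1-\sqrt{q_n/r_n}\Big)
\le\sum_{y:\,r_n>0}r_n\log\frac{r_n}{q_n}
=-\frac{\ell_n(\theta_n)}{n}-H(r_n).
$$
By (2), $\limsup\{-\ell_n(\theta_n)/n\}\le H(p)$. By Fatou's lemma, $\liminf H(r_n)\ge H(p)$. The left-hand side therefore tends to zero, and so
$$
f(y;\theta_n)\to f(y;\theta_0)\qquad\text{for every }y. \tag{3}
$$

**Step 2: The flux distributions converge.** Let $G_\theta$ be the law of $AS+b$ when $S\sim F(\cdot\,;\theta)$. The probability measure
$$
\mu_\theta(d\lambda)=e^{-\lambda}\,G_\theta(d\lambda)/f(0;\theta)
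$$
has $k$th moment $k!\,f(k;\theta)/f(0;\theta)$. By (3), the moments of $\mu_{\theta_n}$ converge to those of $\mu_{\theta_0}$. The power series in (M) is $\sum_kp(k)z^k/p(0)$, which converges for $|z|\le1$. Hence $\mu_{\theta_n}\to\mu_{\theta_0}$ weakly. Now
$$
F(s;\theta)=f(0;\theta)\int e^{\lambda}\,I_{\{\lambda\le As+b\}}\,\mu_\theta(d\lambda).
$$
The integrand is bounded and has one discontinuity, and $\mu_{\theta_0}$ has no atoms. Thus $F(s;\theta_n)\to F(s;\theta_0)<1$ for every $s>0$. Writing $h_n=h(\cdot\,;\theta_n)$ and $h_0=h(\cdot\,;\theta_0)$, we conclude that $h_n\to h_0$ pointwise.

**Step 3: The parameters converge.** Let $t_1<\dots<t_B$ be the knots of $h_0$. Take any $\varepsilon>0$ small enough that the intervals $J_j=[t_j-\varepsilon,t_j+\varepsilon]$ are disjoint. Because the slope of $h_0$ changes at $t_j$,
$$
h_0(t_j-\varepsilon)-2h_0(t_j)+h_0(t_j+\varepsilon)\ne0,\qquad j=1,\dots,B.
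$$
For large $n$ the same holds with $h_n$ in place of $h_0$. Then $h_n$ is not affine on any $J_j$, so each $J_j$ contains a knot of $h_n$. There are $B$ intervals and only $B$ knots, so the $j$th knot of $h_n$ lies in $J_j$. As $\varepsilon$ is arbitrarily small, the breakpoints converge.

Next fix $u<v$ in $(t_j,t_{j+1})$, where $t_{B+1}=\infty$. For large $n$ both points lie in the $j$th piece of $h_n$. The $j$th slope of $\theta_n$ then equals $\{h_n(v)-h_n(u)\}/(v-u)$, which tends to the $j$th slope of $\theta_0$. This proves (i).

**Existence.** Let $N\subset\Theta$ be a closed ball of positive radius centered at $\theta_0$. Suppose that for infinitely many $n$ some $\theta_n\in\Theta\setminus N$ has $\ell_n(\theta_n)\ge\ell_n(\theta_0)$. Setting $\theta_n=\theta_0$ for all other $n$ gives a sequence that contradicts (i). So for large $n$, a maximizer of the continuous function $\ell_n$ over $N$ is a maximizer over $\Theta$. This proves (ii). Any sequence of maximizers satisfies (2), and the last assertion follows from (i). $\square$

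### A.2. Proof of Theorem 2

Only Step 1 has to be replaced. Let $K\subset(0,\infty)\times[0,\infty)$ be a compact set containing every $x_i$, and put $p_i=f(\cdot\,;x_i,\theta_0)$. We use Kolmogorov's strong law: averages of independent centered variables with uniformly bounded variances tend to zero almost surely.

**Small counts.** Fix $y$. The Poisson probability $e^{-(As+b)}(As+b)^y/y!$, given the value $0$ at $s=\infty$, is continuous in $((A,b),s)$ on the compact set $K\times[0,\infty]$. It is therefore uniformly continuous. Integrating over $s$ shows that the functions $x\mapsto f(y;x,\theta)$, $\theta\in\Theta$, are uniformly equicontinuous on $K$. Since $f(y;x,\theta_0)$ is bounded away from zero on $K$, the functions
$$
\phi_{y,\theta}(x)=2\Big[\sqrt{f(y;x,\theta)/f(y;x,\theta_0)}-1\Big],\qquad\theta\in\Theta,
$$
are uniformly bounded and uniformly equicontinuous.

For each $m$, partition $K$ into finitely many cells of diameter at most $1/m$. For each cell $C$, apply the strong law to the variables $\{I_{\{Y_i=y\}}-p_i(y)\}I_{\{x_i\in C\}}$. On every cell $\phi_{y,\theta}$ is constant up to an error that vanishes as $m\to\infty$, uniformly in $\theta$ and the cell. Hence, with probability one, for every $y$,
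$$
\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\{I_{\{Y_i=y\}}-p_i(y)\}\,\phi_{y,\theta}(x_i)\Big|\to0. \tag{4}
$$

**Large counts.** Put $Z_i=-\log p_i(Y_i)$ and $R_i=w(Y_i)/p_i(Y_i)$, with $w$ as in Step 1. Then $\mathbb ER_i=1$ and
$$
0\le Z_i\le2\log(Y_i+e)+(\log R_i)_+ .
$$
We have $(\log R_i)_+^2\le R_i$. Also, $u\mapsto\log^2(u+e)$ is concave on $[0,\infty)$, so
$$
\sup_i\mathbb E\log^2(Y_i+e)\le\sup_i\mathbb E\log^2(A_iS_i+b_i+e)<\infty .
$$
It follows that $\sup_i\mathbb EZ_i^2<\infty$, and that $\sup_i\mathbb P(Y_i>M)\to0$ as $M\to\infty$. By the Cauchy–Schwarz inequality,
$$
\delta_M:=\sup_i\mathbb E\big[(Z_i+2)I_{\{Y_i>M\}}\big]\to0 .
$$
By the strong law, with probability one, for every integer $M$,
$$
\frac1n\sum_{i=1}^n\Big(Z_iI_{\{Y_i>M\}}-\mathbb E\big[Z_iI_{\{Y_i>M\}}\big]\Big)\to0. \tag{5}
$$

**Conclusion.** Fix an outcome on which (4) and (5) hold, and let $\theta_n$ satisfy (2). Put $q_{ni}=f(\cdot\,;x_i,\theta_n)$ and
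$$
d_{ni}=\sum_y(\sqrt{p_i}-\sqrt{q_{ni}})^2=2-2\sum_y\sqrt{p_iq_{ni}} .
$$
The term $\log\{q_{ni}(Y_i)/p_i(Y_i)\}$ is at most $\phi_{Y_i,\theta_n}(x_i)$, and it is also at most $Z_i$. Use the first bound when $Y_i\le M$ and the second otherwise. For fixed $M$, (4) and (5) give
$$
\begin{aligned}
\frac{\ell_n(\theta_n)-\ell_n(\theta_0)}n
&\le\frac1n\sum_{i=1}^n\Big\{2\sum_{y\le M}\big(\sqrt{p_iq_{ni}}-p_i\big)+\mathbb E\big[Z_iI_{\{Y_i>M\}}\big]\Big\}+o(1)\\
&\le-\frac1n\sum_{i=1}^nd_{ni}+\delta_M+o(1).
\end{aligned}
$$
Since $M$ is arbitrary, (2) forces $n^{-1}\sum_{i\le n}d_{ni}\to0$. We can therefore choose $i_n\le n$ with $d_{n,i_n}\to0$.

Every subsequence has a further subsequence along which $x_{i_n}$ converges to some $x\in K$. Along it, equicontinuity yields $f(y;x,\theta_n)\to f(y;x,\theta_0)$ for every $y$. This is (3) with $(A,b)=x$, so Steps 2 and 3 give $\theta_n\to\theta_0$ along that subsequence. Hence the whole sequence converges. Existence follows as in Appendix A.1. $\square$
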